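# A Direct Convergence Proof for Hidden Markov Model Estimation-Based Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is a short, self-contained convergence proof for the algorithm of Yoon, Lee and Hovakimyan, which fits a hidden Markov model (HMM) to a finite partially observable Markov decision process (POMDP) on-line and runs Q-learning on the resulting beliefs. The original argument imports the ergodic theory of an extended filter chain and two limit theorems based on ordinary differential equations (ODEs). We use instead a contraction of the filter, one averaging lemma, and pathwise inequalities. We show that, almost surely, the parameter approaches the stationary set of the likelihood and the Q-function estimate approaches the solution of a belief-weighted Bellman equation. The original statement needs three corrections, each of which we justify by a counterexample. For step sizes that are not square summable, we also need a mild regularity condition on the constraint set.

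## I. Introduction

Q-learning can perform badly when observations are treated as if they were states [2]. In [1], the authors address this by estimating an HMM with the recursive maximum likelihood method of [3], [4] and weighting each Q-update by the current belief. Their main result, [1, Proposition 1], asserts that both estimates converge.

The proof in [1] checks four hypotheses of a theorem in [4], which rests on geometric ergodicity of the filter and its derivative [5] and on the projected ODE method [6]. It then checks ten hypotheses of a weak convergence theorem for asynchronous algorithms [6, Ch. 12] and adapts an ODE stability theorem [7].

Other work treats parts of the problem. In [8], the author proves convergence of unprojected recursive likelihood estimation under an analyticity condition that excludes Gaussian outputs with a common variance. Higher derivatives of the filter are studied in [9]. In [10], the authors analyze projected stochastic gradients with dependent data; their almost sure result does not cover the step size $n^{-0.4}$ used in [1]. In [11], the authors report a gap in the projected ODE argument of [6] and fill it for boxes. In [12], Q-learning is shown to converge in an ergodic non-Markovian environment, with step sizes given by visit counts.

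In this paper, we prove convergence of the coupled algorithm directly in discrete time, with no ODE, weak convergence argument or stochastic approximation theorem. The individual devices are known:

- The filter contracts in Hilbert's projective metric [13], [5].
- The Moreau envelope is used as a Lyapunov function in [14]. It is combined with conditioning on the distant past in [10], the closest precedent for our parameter analysis.
- The exponential step-size condition and the Poisson equation are classical [6], [15]. So is the use of Sard's theorem [15], [16].
- Evaluating the Q-learning noise at the fixed point, which avoids a boundedness proof, appears in [12]. Limits weighted by a stationary law go back to [2].

Our contribution is to arrange these so that one elementary lemma handles the noise in both recursions.

Section II describes the model. Section III gives the algorithm and the results. Section IV contains the counterexamples, and Section V concludes. The complete proofs are in the Appendix.

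## II. The POMDP Under a Behavior Policy

### A. Finite POMDP

The state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$ are finite, and $\gamma\in[0,1)$ is the discount factor. In state $s_n$, the agent sees $o_n\sim O(s_n,\cdot)$, takes an action $a_n$, and receives $r_n=r(s_n,a_n)+\delta_n$. The next state is $s_{n+1}\sim T_{a_n}(s_n,\cdot)$. The $\delta_n$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the states, observations and actions.

### B. Behavior policy and fitted HMM

Actions follow a fixed policy, $a_n\sim\mu(\cdot\mid o_n)$, so $(s_n)$ is a Markov chain. The output is $y_n=(o_n,a_n,r_n)$.

As in [1], the parameter $\theta\in\mathbb R^L$ consists of the softmax logits of stochastic matrices $P_\theta$ and $O_\theta$, a reward table $R_\theta$, and a standard deviation $\sigma_\theta>0$. It is confined to a compact convex set $H$ of such vectors (cf. [1, Remark 2]). The output likelihood and the state predictor are

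$$b_s(y;\theta)=O_\theta(s,o)\,\mu(a\mid o)\,\frac{e^{-(r-R_\theta(s,a))^2/(2\sigma_\theta^2)}}{\sqrt{2\pi}\,\sigma_\theta},\qquad f(y,u;\theta)=\frac{P_\theta^\top\operatorname{diag}(b)\,u}{b^\top u}.$$

Since $s_{n+1}$ depends on the component $a_n$ of $y_n$, the data need not follow any HMM in this family. The proof does not require that they do.

## III. Convergence of HMM Q-Learning

**Algorithm 1 (HMM Q-learning [1]).** Fix deterministic steps $\epsilon_n\ge0$ with $\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$. Start from any $\theta_0\in H$, probability vectors $u_0,p_{-1}$, and values $\omega_0,Q_0,a_{-1},r_{-1}$. With $b$, $f$ and their derivatives evaluated at $(y_n,u_n;\theta_n)$, iterate

$$\theta_{n+1}=\Pi_H[\theta_n+\epsilon_nS_n],\qquad S_n^\top=\frac{b^\top\omega_n+u_n^\top\partial_\theta b}{b^\top u_n},$$

$$u_{n+1}=f,\qquad \omega_{n+1}=(\partial_uf)\,\omega_n+\partial_\theta f,\qquad p_n(s)=\frac{b_s\,u_n(s)}{b^\top u_n},$$

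$$Q_{n+1}=Q_n+\epsilon_nY_n(Q_n).$$

Here $\Pi_H$ is Euclidean projection, $c_n(s,a)=\mathbf 1\{a_{n-1}=a\}\,p_{n-1}(s)$, and

$$Y_n(q)(s,a)=c_n(s,a)\Big(r_{n-1}+\gamma\sum_{s'}p_n(s')\max_{a'}q(s',a')-q(s,a)\Big).\tag{1}$$

The transition estimate of [1] is $\hat p_n(s,s')=p_{n-1}(s)p_n(s')$. We omit the auxiliary estimate of $T$, which enters neither these recursions nor the main result.

**Assumption 1.** The chain $(s_n)$ is irreducible and aperiodic, and every state-action pair has positive stationary probability.

This is the first assumption of [1]. The second one there, positivity of $O$, will not be needed.

Let $E_\theta$ denote expectation under the invariant law of $(s_n,y_n,u_n,\omega_n)$ with the parameter frozen at $\theta$. Proposition 2 shows that this law exists and is unique. Define the limiting log-likelihood and its stationary set by

$$l(\theta)=E_\theta\log(b^\top u_n),\qquad \mathcal K=\{\theta\in H:\ E_\theta S_n\in N_H(\theta)\},$$

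where $N_H(\theta)=\{\nu:\langle\nu,z-\theta\rangle\le0\text{ for all }z\in H\}$ is the normal cone. The belief-weighted transition probabilities and rewards are

$$\bar p_\theta(s'\mid s,a)=\frac{E_\theta[c_n(s,a)p_n(s')]}{E_\theta\,c_n(s,a)},\qquad \bar r_\theta(s,a)=\frac{E_\theta[c_n(s,a)r_{n-1}]}{E_\theta\,c_n(s,a)}.\tag{2}$$

**Assumption 2.** $\sum_ne^{-c/\epsilon_n}<\infty$ for every $c>0$, where $e^{-c/0}=0$.

This holds whenever $\epsilon_n\log n\to0$, and hence for all steps $n^{-a}$ with $0<a\le1$. It also holds for all square-summable steps.

**Assumption 3.** At least one of the following holds:

(a) $\mathcal K$ is covered by countably many $C^\infty$ submanifolds contained in $H$, with points allowed;

(b) $\sum_n\epsilon_n^2<\infty$.

Condition (a) is automatic if $H$ is a box, a polytope or an ellipsoid. It holds for any $H$ if the stationary points are isolated.

**Proposition 1 (Main convergence result).** Under Assumptions 1–3, the following hold almost surely.

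(i) $\operatorname{dist}(\theta_n,\mathcal K)\to0$, and the limit points of $\theta_n$ form a connected set. In particular, if the stationary points are isolated, $\theta_n$ converges to one of them.

(ii) $\|Q_n-\hat Q_{\theta_n}\|_\infty\to0$, where $\hat Q_\theta$ is the unique solution of

$$\hat Q_\theta(s,a)=\sum_{s'}\bar p_\theta(s'\mid s,a)\Big(\bar r_\theta(s,a)+\gamma\max_{a'}\hat Q_\theta(s',a')\Big).\tag{3}$$

On the event that $\theta_n$ converges, and also on the event that $\hat p_n$ converges, the coefficients $\bar p_{\theta_n},\bar r_{\theta_n}$ converge and $Q_n$ converges to the solution of the limiting equation.

**Remark 1.** This is [1, Proposition 1] with almost sure convergence of $Q_n$ in place of convergence in distribution, and without the projection of $Q_n$ that the appendix of [1] inserts. Three corrections are necessary.

1. The step-size conditions of [1] do not suffice. Example 1 shows that (i) fails for *every* sequence violating Assumption 2.
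2. Convergence in (i) is to a set, as in the abstract and Proposition 2 of [1]. Example 2 shows that $\theta_n$ need not have a limit.
3. The equation printed in [1] uses $\lim_n\hat p_n$ and the true reward. Example 3 shows that this limit need not exist, and that the equation can fail when it does. Proposition 3 and Appendix B of [1] themselves pass to stationary means and normalize them; (2) is the exact form.

**Remark 2.** We do not know whether Assumption 3 can be removed. When both alternatives fail, we prove only that $\theta_n$ approaches $\mathcal K$ along a density-one subsequence of the times $n_j$ defined below. The argument of [1] does not settle this case either: it yields an invariant set of an ODE, which it identifies with the equilibria without proof.

Proposition 1 follows from the next two propositions.

### A. HMM estimation

Choose $n_0\ge2$ so that $\epsilon_n\le1$ for $n\ge n_0$. Split the later times into consecutive blocks $B_j=\{n_j,\dots,n_{j+1}-1\}$ with $1\le\sum_{n\in B_j}\epsilon_n\le2$.

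**Proposition 2.** Under Assumptions 1–3:

(i) For frozen $\theta$, the chain $(s_n,y_n,u_n,\omega_n)$ has a unique invariant law, and $l_n(\theta)=\frac1{n+1}\sum_{k=0}^n\log(b(y_k;\theta)^\top u_k)\to l(\theta)$ almost surely. The function $l$ is $C^\infty$ near $H$, and $\nabla l(\theta)=E_\theta S_n$. This part needs only Assumption 1.

(ii) In Algorithm 1, almost surely, $\operatorname{dist}(\theta_n,\mathcal K)\to0$ and

$$\max_{n_j\le n\le n_{j+1}}|\theta_n-\theta_{n_j}|\to0.\tag{4}$$

*Proof.* In logarithmic coordinates the predictor is a uniform contraction, so it stays close to the stationary predictor at the current parameter. The noise then averages out on each block, and the Moreau envelope of $l$ increases on every late block that starts away from $\mathcal K$. Appendix A gives the full argument. ∎

By (4), the increments of the bounded sequence $\theta_n$ tend to zero, so its limit set is connected.

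### B. Q-function estimation with the state predictor

**Proposition 3.** Under Assumptions 1 and 2, equation (3) has a unique solution, which is continuous in $\theta$. The conclusions of Proposition 1(ii) hold almost surely on the event (4).

*Proof.* The updates in block $B_j$ compose to a strict max-norm contraction that almost fixes $\hat Q_{\theta_{n_j}}$. Appendix B gives the full argument. ∎

## IV. Examples

These examples satisfy both assumptions of [1] and are not used in the proofs. Coordinates of $\theta$ that are not mentioned are held fixed by $H$.

**Example 1 (step sizes).** Take one state, one action and one observation, with $r_n\sim\mathcal N(0,1)$, $R_\theta=0$ and $\theta=\sigma_\theta\in[1/2,2]$. Then $S_n=(r_n^2-\theta_n^2)/\theta_n^3$ and $\mathcal K=\{1\}$.

Suppose $\sum_ne^{-c/\epsilon_n}=\infty$ for some $c>0$. Since $P(r_n^2>t)\ge e^{-t}$ for large $t$, the second Borel–Cantelli lemma gives $\epsilon_nr_n^2>c$ infinitely often. These jumps show that $\theta_n\to1$ has probability zero.

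**Example 2 (no limit).** Keep the same rewards, use two equally likely observations, and take $\epsilon_n=n^{-0.4}$. Let $\theta=(v,t)$, where $v=\sigma_\theta$ and the observation logits are $(t,0)$. Up to a constant,

$$l=-\log v-\frac1{2v^2}-\log\cosh\frac t2 .$$

At $(2,10)$ we have $l_{vv}l_t^2+l_{tt}l_v^2>0$, so the sublevel set through this point is locally strictly convex. Let $H$ be the convex hull of a short arc of its boundary. Then $\mathcal K$ is that arc.

The function $\phi=\pm(\int dv/l_v-\int dt/l_t)$ has a nonzero gradient orthogonal to $\nabla l$. Fix a point of $\mathcal K$. Choose the sign so that $\langle\nabla\phi(\theta),\nu\rangle\le0$ for all nearby $\theta\in H$ and $\nu\in N_H(\theta)$; at an endpoint, $\nabla\phi$ should point into the arc. For $\theta_n$ in a smaller neighborhood $N$, Taylor's formula gives

$$\phi(\theta_{n+1})\ge\phi(\theta_n)+\epsilon_n\langle\nabla\phi(\theta_n),S_n\rangle-C\epsilon_n^2|S_n|^2,$$

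where $C$ is large enough to absorb jumps out of the larger neighborhood.

The inner product has conditional mean zero and variance bounded below. Fix a large $\lambda$ and use $e^x\ge1+x+x^2/2+x^3/6$. For large $n$, the bounded process $e^{\lambda\phi(\theta_n)}$ then has conditional drift at least $c\epsilon_n^2$, with $c>0$, while $\theta_n\in N$. Since $\sum_n\epsilon_n^2=\infty$, the iterate cannot remain in $N$ forever. Finitely many such $N$ cover $\mathcal K$, so by Proposition 1(i), almost surely $\theta_n$ has no limit.

**Example 3 (the Bellman equation).** Take two states, one action, one observation, $\gamma=0$, $\sigma=\sigma_\theta=1$, and $H$ a single point. Let all true and fitted transition probabilities be $1/2$.

- If $r=R_\theta=(1,-1)$, then the variables $p_n(1)=(1+\tanh r_n)/2$, $n\ge1$, are i.i.d. and nonconstant. So $\hat p_n$ has no limit.
- If $r=R_\theta=(1,1)$, then eventually $\hat p_n\equiv1/4$. The printed equation gives $1/2$, whereas $Q_n\to1$.
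- If $r=(2,0)$ and $R_\theta=(1,1)$, then still $Q_n\to(1,1)$. So normalization alone does not repair the equation.

## V. Conclusion

We proved almost sure convergence of HMM Q-learning from a contraction of the filter, an averaging lemma, an ascent inequality and a contraction of the Q-updates. The step-size condition cannot be weakened. The necessity of Assumption 3 remains open.

## Appendix

### A. Convergence of the HMM estimator

#### 1) Preliminaries

Besides basic probability and the discrete Gronwall inequality, we use three classical facts.

- **Azuma–Hoeffding.** Martingale differences with $|M_i|\le k_i$ satisfy $P(\max_m|\sum_{i\le m}M_i|\ge t)\le2\exp(-t^2/(2\sum_ik_i^2))$.
- **Sard.** The critical values of a real $C^\infty$ function on a $C^\infty$ submanifold of $\mathbb R^L$ form a null set.
- **Landau–Kolmogorov** (see [17]). On a compact convex set with nonempty interior, the $C^d$ norms satisfy $\|g\|_d^2\le C_d\|g\|_0\|g\|_{2d}$.

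Condition on the history up to and including $s_1$. Then $\theta_1,u_1,\omega_1$ are constants, and $u_1$ has positive entries. Every state has positive stationary probability, so almost sure statements for stationary data also hold given any value of $s_1$. We may therefore take $(s_n,y_n)_{n\in\mathbb Z}$ stationary and run the algorithm from these constants at time 1.

Let $E_n$ denote expectation given $\mathcal F_n=\sigma(s_k,y_k:k\le n)$. Note that $\theta_{n+1}$ is $\mathcal F_n$-measurable. Constants $C$ are deterministic and may change from line to line.

Put $\alpha_i=1/((i+1)(i+2))$, so that $\sum_{i\ge0}\alpha_i=1$, and define

$$\xi_n=\sum_{i\ge0}\alpha_i(1+\delta_{n-i}^2),\qquad \eta_n=\sum_{k\ge0}\alpha_{|n-k|}\,\epsilon_k .$$

Then $\xi_n\ge1$ has all moments, $1+r_n^2\le C\xi_n$, and $\epsilon_n\le2\eta_n\to0$. For $i\ge0$ and $d\ge1$,

$$\xi_{n-i}\le(1+i)^2\xi_n,\qquad \eta_{n\pm i}\le(1+i)^2\eta_n,\qquad E_n\xi_{n+i}^d\le C_d\,\xi_n^d.\tag{5}$$

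The first two bounds follow from $\alpha_k\le(1+i)^2\alpha_{k+i}$. For the third, $\xi_{n+i}$ is at most $\xi_n$ plus a variable independent of $\mathcal F_n$ whose moments are bounded uniformly in $i$.

We write $X_n\lesssim t$ for $|X_n|\le C\xi_n^C\,t$. Unrolling a recursion and applying (5) gives the following rule, for fixed $\rho<1$.

> **(R)** If $\Delta_n\le C\xi_n^d$ at a starting time and $0\le\Delta_n\le\rho\Delta_{n-1}+C\xi_n^d$ afterwards, then $\Delta_n\le C'\xi_n^d$, with $C'$ independent of the starting time. The same holds with $\xi_n^d\eta_n$ in place of $\xi_n^d$.

Let $\|\cdot\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant on $H$. We say that $g_n(\theta)=g(\theta;y_n,y_{n-1},\dots)$ has *fading memory* if $\|g_n\|_{\rm Lip}\lesssim1$ and there are $\beta<1$ and functions $g_n^m(\theta)=g^m(\theta;y_n,\dots,y_{n-m})$ with $\|g_n-g_n^m\|_{\rm Lip}\lesssim\beta^m$ for all $m\ge0$. Sums, products and one-step delays preserve this property.

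#### 2) The filter

**Lemma 1.** Proposition 2(i) holds. Let $\ell_n(\theta)$ and $p_n^\theta$ be the values of $\log(b^\top u_n)$ and $p_n$ in the stationary filter with frozen parameter $\theta$. Then $\nabla\ell_n$ and $p_n^\theta$ have fading memory, and Algorithm 1 satisfies

$$|S_n|\le C\xi_n,\qquad S_n-\nabla\ell_n(\theta_n)\lesssim\eta_n,\qquad p_n-p_n^{\theta_n}\lesssim\eta_n.\tag{6}$$

*Proof.* Take $C^d$ norms on a compact convex neighborhood $H'$ of $H$ on which $\sigma_\theta>0$. Choose $\kappa\in(0,1)$ below all entries of $P_\theta$ for $\theta\in H'$, and put $\rho=1-\kappa$.

*Coordinates.* Write $u=\operatorname{softmax}(x)$, where $x$ lies in $\mathbb R^{\mathcal S}$ modulo constants, with norm $|x|=\max x-\min x$. With $b=b(y_n;\theta)$, define

$$F_n(x,\theta)_{s'}=\log\sum_sP_\theta(s,s')b_se^{x_s},\qquad G_n(x,\theta)=\log\frac{\sum_sb_se^{x_s}}{\sum_se^{x_s}},$$

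and $\Psi_n(x,\theta)=\operatorname{softmax}(x+\log b)$.

The entries of $f$ sum to one, so the columns of $\omega_n$ sum to zero for $n\ge1$. Hence $\omega_n=\operatorname{softmax}'(x_n)w_n$ for a unique $w_n$. By the chain rule, with all maps evaluated at $(x_n,\theta_n)$,

$$x_{n+1}=F_n,\qquad w_{n+1}=\partial_xF_n\,w_n+\partial_\theta F_n,\qquad S_n^\top=\partial_xG_n\,w_n+\partial_\theta G_n,\qquad p_n=\Psi_n.\tag{7}$$

Log-sum-exp has bounded derivatives of every positive order. Also, $\log b_s$ and each of its $\theta$-derivatives are bounded by $C(1+r_n^2)$. So any partial derivative of $F_n$, $G_n$ or $\Psi_n$ involving $d\ge0$ differentiations in $\theta$ is bounded by $C\xi_n^d$, uniformly in $(x,\theta)$. Moreover, $|F_n|\le\log(1/\kappa)$ and $|G_n|\le C\xi_n$.

With $p=\Psi_n(x,\theta)$, the Jacobian $\partial_xF_n$ is the stochastic matrix whose $(s',s)$ entry is

$$\frac{P_\theta(s,s')p(s)}{\sum_iP_\theta(i,s')p(i)}\ge\kappa\,p(s).$$

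It is therefore $\kappa\mathbf 1p^\top$, which vanishes modulo constants, plus $\rho$ times a stochastic matrix. Thus $\|\partial_xF_n\|\le\rho$.

*The stationary filter.* Set $x_n^0=0$ and $x_{n+1}^{m+1}(\theta)=F_n(x_n^m(\theta),\theta)$. Contraction gives $\|x_n^{m+1}-x_n^m\|_0\le C\rho^m$.

The derivative $D^dx_{n+1}^{m+1}$ equals $\partial_xF_n\,D^dx_n^m$ plus a polynomial in partial derivatives of $F_n$ and lower derivatives of $x_n^m$. Induction on $d$ and (R) give $\|x_n^m\|_d\lesssim1$, uniformly in $m$. By Landau–Kolmogorov, $\|x_n^{m+1}-x_n^m\|_d\lesssim\rho^{m/2}$.

So $x_n^m$ converges geometrically in every $C^d$ to a stationary solution of $x_{n+1}^*=F_n(x_n^*,\theta)$, with $\|x_n^*\|_d\lesssim1$. Put $\ell_n=G_n(x_n^*,\theta)$ and $p_n^\theta=\Psi_n(x_n^*,\theta)$. Replacing $x_n^*$ by $x_n^m$ in these formulas shows that $\nabla\ell_n$ and $p_n^\theta$ have fading memory. Since $\|\ell_n\|_d\lesssim1$, the function $E\ell_n$ is $C^\infty$ and can be differentiated under the expectation.

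*Tracking.* By (7) and (R), $|w_n|\le C\xi_n$, and hence $|S_n|\le C\xi_n$. Projection is nonexpansive, so

$$|\theta_{n+1}-\theta_n|\le C\epsilon_n\xi_n.\tag{8}$$

Let $\Delta_n=|x_n-x_n^*(\theta_n)|$ and $\Delta_n'=|w_n-Dx_n^*(\theta_n)|$. For each fixed parameter, $(x_n^*,Dx_n^*)$ obeys the first two recursions in (7). Subtracting at $\theta_n$ and then moving the parameter to $\theta_{n+1}$ gives

$$\begin{aligned}\Delta_{n+1}&\le\rho\Delta_n+C\|x_{n+1}^*\|_1|\theta_{n+1}-\theta_n|,\\ \Delta_{n+1}'&\le\rho\Delta_n'+C\xi_n^C\Delta_n+C\|x_{n+1}^*\|_2|\theta_{n+1}-\theta_n|.\end{aligned}\tag{9}$$

Since $\eta_1>0$, (8) and two uses of (R) give $\Delta_n,\Delta_n'\lesssim\eta_n$. Substitution in (7) proves (6).

Finally, if $\theta$ is frozen, the last terms in (9) vanish. Then $\Delta_n$ decays geometrically and $\Delta_n'\to0$ almost surely, from any start. So the stationary solution gives the only invariant law, $l=E\ell_n$, and $\nabla l=E_\theta S_n$. The ergodic theorem gives $l_n\to l$. ∎

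#### 3) Averaging

For a sequence $(e_n)$, define

$$\operatorname{av}(e_n)=\limsup_{j\to\infty}\ \max_{k\in B_j}\Big|\sum_{n=n_j}^k\epsilon_ne_n\Big|.$$

This quantity is subadditive, and $|e_n|\le e_n'$ implies $\operatorname{av}(e_n)\le\operatorname{av}(e_n')$.

**Lemma 2.** Under Assumptions 1 and 2, the following hold almost surely.

(a) There is a deterministic $\tau(A)$, tending to $0$ as $A\to\infty$, such that $\operatorname{av}((\xi_{n-m}-A)^+)\le\tau(A)$ for all integers $m,A\ge0$. Moreover, $\operatorname{av}(\xi_n)<\infty$ and $\operatorname{av}(\epsilon_n\xi_n^2)=0$.

(b) Let $g_n$ have fading memory and mean $\bar g$. Let $Z_n$ be adapted, with $|Z_n|\le C\xi_n$ and $Z_n-g_n(\theta_n)\lesssim\eta_n$. Then $e_n=Z_n-\bar g(\theta_n)$ satisfies $\operatorname{av}(e_n)=0$.

(c) If in addition $\sum_n\epsilon_n^2<\infty$, then $\sum_n\epsilon_ne_n$ converges.

*Proof.* Put $\bar\epsilon_j=\max_{n\in B_j}\epsilon_n$. Assumption 2 gives $\sum_je^{-c/\bar\epsilon_j}<\infty$ for every $c>0$.

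(a) Let $\psi_k=(1+\delta_k^2-A)^+$, $\lambda=1/(4\sigma^2)$ and $\tau(A)=(2/\lambda)\log Ee^{\lambda\psi_0}$. Dominated convergence gives $\tau(A)\to0$. By convexity,

$$\sum_{n\in B_j}\epsilon_n(\xi_{n-m}-A)^+\le\sum_kt_k\psi_k$$

for deterministic weights with $0\le t_k\le\bar\epsilon_j$ and $\sum_kt_k\le2$. Independence and Jensen's inequality give

$$E\exp\Big(\frac\lambda{\bar\epsilon_j}\sum_kt_k\psi_k\Big)\le\prod_k(Ee^{\lambda\psi_0})^{t_k/\bar\epsilon_j}\le e^{\lambda\tau(A)/\bar\epsilon_j}.$$

So the block sum exceeds $\tau(A)+t$ with probability at most $e^{-\lambda t/\bar\epsilon_j}$, and Borel–Cantelli proves the first claim. Since $\xi_n\le A+(\xi_n-A)^+$ for every $A$, it follows that $\operatorname{av}(\xi_n)<\infty$ and $\epsilon_n\xi_n\to0$. Together these give $\operatorname{av}(\epsilon_n\xi_n^2)=0$.

(b) First, for some $\beta<1$,

$$\|E_ng_{n+m}-\bar g\|_{\rm Lip}\le C\xi_n^C\beta^m.\tag{10}$$

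To see this for $m\ge1$, let $k=\lfloor m/2\rfloor$ and replace $g_{n+m}$ by $g_{n+m}^k$. By (5), this changes the conditional and unconditional means by amounts of the stated form. The new conditional mean is

$$\sum_sP(s_{n+m-k}=s\mid\mathcal F_n)\;E[g_{n+m}^k\mid s_{n+m-k}=s].$$

The second factors have uniformly bounded Lipschitz norms. The first approach their stationary values geometrically, by Assumption 1. This proves (10).

By (5) and (8), replacing $\theta_{n+m}$ by $\theta_n$ in $(g_{n+m}-\bar g)(\theta_{n+m})$ costs at most $C_m\xi_{n+m}^C\eta_n$. Hence

$$|E_ne_{n+m}|\le C\xi_n^C(\beta^m+C_m\eta_n),\tag{11}$$

where only $C_m$ depends on $m$.

Fix $m\ge1$ and put $e_n'=e_n\mathbf 1\{\xi_n\le2m\}$. We bound the three terms in

$$e_n=(e_n-e_n')+(e_n'-E_{n-m}e_n')+E_{n-m}e_n'.$$

- The first is bounded by $C(\xi_n-m)^+$, so it contributes at most $C\tau(m)$.
- The second is the sum of the $m$ bounded martingale difference sequences $(E_{n-i}-E_{n-i-1})e_n'$, $0\le i<m$. Since $\sum_{n\in B_j}\epsilon_n^2\le2\bar\epsilon_j$, Azuma–Hoeffding and Borel–Cantelli show that it contributes zero.
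- The third is bounded by $C\xi_{n-m}$. By (11) and $|e_n-e_n'|\le C\xi_n^2/m$, it is also bounded by $C\xi_{n-m}^C(\beta^m+1/m+C_m\eta_n)$. Use the former bound when $\xi_{n-m}>2A$ and the latter otherwise.

Altogether,

$$\operatorname{av}(e_n)\le C\tau(m)+C(2A)^C(\beta^m+1/m)+C\tau(A).$$

Let $m\to\infty$, and then $A\to\infty$.

(c) Put $v_n=\sum_{k\ge n}\epsilon_k(E_ng_k-\bar g)$. Then $\epsilon_n(g_n-\bar g)=v_n-E_nv_{n+1}$, and (10) gives $\|v_n\|_{\rm Lip}\lesssim\eta_n$. With $X_n=v_n(\theta_n)$, (8) yields

$$\epsilon_ne_n-(X_n-X_{n+1})-(X_{n+1}-E_nX_{n+1})\lesssim\epsilon_n\eta_n.$$

Young's convolution inequality gives $\sum_n\eta_n^2<\infty$. Thus the remainders are absolutely summable almost surely, and $\sum_nEX_n^2<\infty$. The latter implies that $X_n\to0$ and that the martingale series converges. ∎

#### 4) Proof of Proposition 2(ii)

By Lemma 1, Lemma 2 applies to $Z_n=\langle S_n,\varphi(\theta_n)\rangle$ for each fixed Lipschitz map $\varphi$, with $\bar g=\langle\nabla l,\varphi\rangle$. Also $\operatorname{av}(\epsilon_n|S_n|^2)=0$. The rest of the argument is pathwise.

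*Step 1: ascent.* Let $\Lambda>0$ be a Lipschitz constant of $\nabla l$ on $H$, and define

$$V(\theta)=\max_{z\in H}\{l(z)-\Lambda|z-\theta|^2\}.$$

The maximand is $\Lambda$-strongly concave. Its maximizer $z=\theta+h(\theta)$ is characterized by

$$\nabla l(z)-2\Lambda(z-\theta)\in N_H(z).\tag{12}$$

Adding the corresponding inequalities for $\theta$ and $\theta'$ gives $|z-z'|\le2|\theta-\theta'|$. So $h$ is Lipschitz and $V$ is continuous. By (12), $h$ vanishes exactly on $\mathcal K$, where $V=l$.

Testing (12) against $\theta\in H$ gives $\langle\nabla l(z),h\rangle\ge2\Lambda|h|^2$, and hence $\langle\nabla l(\theta),h\rangle\ge\Lambda|h|^2$. Now use $z=\theta_n+h(\theta_n)$ as a candidate in $V(\theta_{n+1})$. Since $|z-\theta_{n+1}|\le|h(\theta_n)-\epsilon_nS_n|$,

$$V(\theta_{n+1})\ge V(\theta_n)+2\Lambda^2\epsilon_n|h(\theta_n)|^2+\epsilon_ne_n,\tag{13}$$

where $e_n=2\Lambda\langle S_n-\nabla l(\theta_n),h(\theta_n)\rangle-\Lambda\epsilon_n|S_n|^2$ satisfies $\operatorname{av}(e_n)=0$.

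Write $V_j=V(\theta_{n_j})$. Summing (13) gives $V_{j+1}\ge V_j-o(1)$. Moreover, for each $\zeta>0$ there is $\zeta'>0$ such that, for large $j$,

$$|h(\theta_{n_j})|\ge\zeta\quad\Longrightarrow\quad V_{j+1}\ge V_j+\zeta'.\tag{14}$$

Indeed, for $k\in B_j$ put $t_k=\sum_{n_j\le n<k}\epsilon_n$. By (8) and Lemma 2(a),

$$|h(\theta_k)-h(\theta_{n_j})|\le C(At_k+\tau(A))+o(1).$$

Choose $A$, and then $t\in(0,1)$, so that this is at most $\zeta/2$ when $t_k\le t$ and $j$ is large. The steps with $t_k\le t$ sum to at least $t$. So (13) gives a gain of at least $\Lambda^2t\zeta^2/2-o(1)$, which proves (14).

Since $V$ is bounded, the indices $j$ with $|h(\theta_{n_j})|\ge\zeta$ have density zero. This is the claim in Remark 2.

*Step 2: $V_j$ converges.* This is the only use of Assumption 3.

Under alternative (b), $\sum_n\epsilon_ne_n$ converges, by Lemma 2(c) and $\sum_n\epsilon_n^2E\xi_n^2<\infty$. By (13), $V(\theta_n)-\sum_{k<n}\epsilon_ke_k$ is nondecreasing. It is also bounded, so $V_j$ converges.

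Under alternative (a), let $M\subset H$ be one of the covering manifolds and let $\theta\in\mathcal K\cap M$. The linear function $\langle\nabla l(\theta),\cdot\rangle$ attains its maximum over $M$ at $\theta$, so $\theta$ is a critical point of $l|_M$. By Sard's theorem, $V(\mathcal K)=l(\mathcal K)$ is a null set.

Suppose $\liminf V_j<\limsup V_j$, and pick $c\notin V(\mathcal K)$ strictly between them. By compactness, there is $\zeta>0$ such that $|h|\ge\zeta$ wherever $|V-c|\le\zeta$. For large $j$, $V_j\ge c$ then implies $V_{j+1}\ge c$: use (14) if $V_j\le c+\zeta$, and $V_{j+1}\ge V_j-o(1)$ otherwise. This contradicts the choice of $c$.

*Step 3: conclusion.* By Step 2 and (14), $h(\theta_{n_j})\to0$. So there are points $z_j\in\mathcal K$ with $|\theta_{n_j}-z_j|\to0$.

Since $\nabla l(z_j)\in N_H(z_j)$, we have $\langle\nabla l(\theta),\theta-z_j\rangle\le\Lambda|\theta-z_j|^2$ on $H$. Therefore

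$$|\theta_{n+1}-z_j|^2\le(1+2\Lambda\epsilon_n)|\theta_n-z_j|^2+2\epsilon_n\langle S_n-\nabla l(\theta_n),\theta_n-z_j\rangle+\epsilon_n^2|S_n|^2.$$

The partial sums of the last two terms over $B_j$ are uniformly $o(1)$. To see this, apply Lemma 2(b) with $\varphi(\theta)=\theta$ and with each constant coordinate vector, and use the boundedness of $z_j$. Summing and applying Gronwall's inequality gives

$$\max_{n_j\le n\le n_{j+1}}|\theta_n-z_j|^2\le e^{4\Lambda}\,o(1).$$

This proves both claims of Proposition 2(ii). ∎

### B. Convergence of the Q-function estimator

We prove Proposition 3. Here $\|\cdot\|$ denotes the max-norm.

#### 1) The averaged coefficients

The random coefficients in (1) are

$$c_n(s,a),\qquad c_n(s,a)\,r_{n-1},\qquad c_n(s,a)\,p_n(s').$$

By (6) and (8), each satisfies the hypotheses of Lemma 2(b), with $g_n(\theta)$ obtained by replacing $p$ with $p^\theta$. Their means $\bar g$ are the expectations in (2), which are therefore Lipschitz in $\theta$.

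Beliefs are positive and every action has positive probability. By compactness, $E_\theta c_n(s,a)\ge c_*>0$ on $H$. The right side of (3) is thus a $\gamma$-contraction with continuous coefficients, so $\hat Q_\theta$ exists, is unique, and is continuous in $\theta$.

Lemma 2(b) and (4) show that each coefficient $Z_n$ satisfies

$$\max_{k\in B_j}\Big|\sum_{n=n_j}^k\epsilon_n\big(Z_n-\bar g(\theta_{n_j})\big)\Big|\to0.\tag{15}$$

In particular, $\sum_{n\in B_j}\epsilon_nc_n(s,a)\ge c_*/2$ for large $j$.

Put $q_j=\hat Q_{\theta_{n_j}}$, a bounded sequence. Within block $j$, set $W_k=\sum_{n_j\le n<k}\epsilon_nY_n(q_j)$. By (3), $Y_n(q_j)$ vanishes when its coefficients are replaced by their means at $\theta_{n_j}$. Hence (15) gives

$$\chi_j:=\max_{n_j\le k\le n_{j+1}}\|W_k\|\to0.$$

#### 2) Contraction over a block

Let $U_n(q)=q+\epsilon_nY_n(q)$. Since $0\le\epsilon_nc_n\le1$, we have, coordinate by coordinate,

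$$|U_nq-U_nq'|\le(1-\epsilon_nc_n)\,|q-q'|+\epsilon_nc_n\,\gamma\|q-q'\|.$$

So $U_n$ is nonexpansive. If two orbits start a block at distance $\Delta$, they stay within $\Delta$. At each step, the excess over $\gamma\Delta$ of their distance in coordinate $(s,a)$ shrinks by at least the factor $1-\epsilon_nc_n(s,a)$. For large $j$, they therefore end the block within $\gamma'\Delta$, where

$$\gamma'=\gamma+(1-\gamma)e^{-c_*/2}<1.$$

Next, $q_j+W_k$ is almost an orbit, because $Y_k$ is 2-Lipschitz:

$$\|U_k(q_j+W_k)-(q_j+W_{k+1})\|=\epsilon_k\|Y_k(q_j+W_k)-Y_k(q_j)\|\le2\epsilon_k\chi_j.$$

Under nonexpansive maps these errors accumulate to at most $4\chi_j$ over the block. So the true orbit started at $q_j$ stays within $5\chi_j$ of $q_j$. Comparing this orbit with $Q_n$ gives, for large $j$,

$$\begin{aligned}\|Q_{n_{j+1}}-q_{j+1}\|&\le\gamma'\|Q_{n_j}-q_j\|+5\chi_j+\|q_{j+1}-q_j\|,\\ \max_{n\in B_j}\|Q_n-q_j\|&\le\|Q_{n_j}-q_j\|+5\chi_j.\end{aligned}$$

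By (4) and uniform continuity, $\max_{n_j\le n\le n_{j+1}}\|\hat Q_{\theta_n}-q_j\|\to0$. The first inequality therefore gives $\|Q_{n_j}-q_j\|\to0$, and the second gives $\|Q_n-\hat Q_{\theta_n}\|\to0$.

#### 3) Existence of a limit

If $\theta_n$ converges, the final claim of Proposition 1(ii) follows by continuity.

Suppose instead that $\hat p_n\to\bar p$. Up to an error $o(1)\xi_n$, each coefficient is then a time-independent multiple of $\mathbf 1\{a_{n-1}=a\}$ or of $\mathbf 1\{a_{n-1}=a\}r_{n-1}$. Lemma 2, applied to these two sequences, shows that the step-weighted block averages of the coefficients converge.

By (15) and (4), their means at $\theta_n$ converge as well. Since the denominators in (2) are at least $c_*$, both $\bar r_{\theta_n}$ and $\bar p_{\theta_n}$ converge, the latter to $\bar p(s,s')/\sum_i\bar p(s,i)$. Hence $\hat Q_{\theta_n}$, and with it $Q_n$, converges to the solution of the limiting Bellman equation. ∎
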